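\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\barmu}{\bar\mu}
\newcommand{\calK}{\mathcal K}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp Iteration Complexity of the Direct Solver\\ for Free-Support Wasserstein Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The direct solver of You, Giuffr\`e and Shung computes a fixed-weight free-support Wasserstein median of \(N\) measures with \(N\) exact optimal transport (OT) problems per iteration. For data of unit diameter and smoothing level \(\eps\), their descent analysis guarantees a gradient smaller than \(\eta\) within \(O(\eps^{-2}\eta^{-2})\) iterations. We prove that \((4\eta^{-2}+N)\log(1+1/\eps)\) iterations suffice, for the same algorithm and under the same hypotheses. We also determine the exact worst-case order: for \(N\ge2\), \(\eta\le1/4\) and \(\eps\le(4N)^{-4}\), it is \(\Theta((\eta^{-2}+N/\log N)\log(1/\eps))\). We then remove the non-degeneracy conditions from the convergence theory. The whole sequence of supports converges, even without smoothing if it is well defined. With smoothing, it contracts eventually by an explicit factor, and for almost all data the limit obtained with vertex plans is a strict local minimizer. On lattice data, the \(O(1/K)\) best-residual rate improves to a non-asymptotic geometric rate.
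\end{abstract}

\noindent\textbf{Keywords:} Optimal transport, Wasserstein median, Weiszfeld algorithm, Iteration complexity, Linear convergence

\section{Introduction}

A Wasserstein median of probability measures \(\mu_1,\ldots,\mu_N\), with positive weights \(\pi_n\) of total mass one, minimizes \(\sum_n\pi_nW_2(\nu,\mu_n)\) over \(\nu\). Because the distances are not squared, it resists outlying inputs better than the barycenter does \citep{you2025}. For computation one usually works with
\begin{equation}\label{eq:F}
    F(\nu)=\sum_{n=1}^N\pi_n\sqrt{W_2^2(\nu,\mu_n)+\eps^2},
\end{equation}
which differs from the median objective by at most \(\eps\).

\citet{you2026} minimize \eqref{eq:F} over measures with \(m\) movable atoms of prescribed mass. Their direct solver combines the reweighting of \citet{weiszfeld1937} with the barycentric projections used for barycenters by \citet{cuturi2014} and \citet{alvarez2016}. Their main theorem is a descent inequality. From it they obtain an \(O(1/K)\) rate for the best fixed-point residual among \(K\) iterations, and an \(O(1/(\eps^2K))\) rate for the best squared gradient. They obtain a linear rate if the iterates stay near a minimizer with locally constant plans and a positive definite Hessian.

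These guarantees leave two questions. The first concerns smoothing. Accuracy calls for a tiny \(\eps\), but then the gradient bound is uninformative. With unit diameter, \(N=10\) and \(\eps=10^{-8}\), it allows about \(2\times10^{18}\) iterations before the gradient norm falls below \(0.1\). A small residual is no substitute, since steps near an input measure are short even when the gradient is large. The second question is whether the supports converge, and how fast, when nothing is assumed about the limit.

We answer both. The dependence on \(1/\eps\) is logarithmic, and in the example above fewer than \(7600\) iterations suffice. The reason is that the solver takes short steps only near an input \(\mu_n\), where the objective is close to the single number \(F(\mu_n)\). A decreasing sequence of objective values passes that number only once. Two constructions show that our bound has the right order in \(N\), \(\eta\) and \(\eps\) simultaneously. We also prove convergence of the supports with an explicit linear rate, generic local minimality of the limit, and a finite-time geometric rate on lattice data.

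For Euclidean medians, the behavior of Weiszfeld's method near data points was studied by \citet{kuhn1973}, and its local rate by \citet{katz1974}. \citet{beck2015} and \citet{pillutla2022} give non-asymptotic rates. Those arguments use convexity of the objective, which fails for free supports. Our Lemma~\ref{lem:contraction} adapts the three-point inequality and Fej\'er monotonicity argument in \citet{beck2015}. For \(\eps>0\), qualitative linear convergence is in the spirit of Kurdyka--\L{}ojasiewicz theory \citep{attouch2013,li2018}, which we do not use. Among recent works, \citet{bonnet2026} show that cluster points of another majorization--minimization scheme for \(W_2\)-medians are critical. For free-support barycenters, \citet{qiao2026} prove \(O(1/K)\) stationarity bounds, as well as eventual linear convergence without uniqueness of plans. The averaging weights for barycenters are constant, so the singularity studied here does not occur there.

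Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:solver} recalls the solver. Section~\ref{sec:theory} states the results. Section~\ref{sec:implementation} treats OT cost and an optional safeguard, and Section~\ref{sec:discussion} describes what remains open. All proofs are in Appendix~\ref{app:proof}.

\section{Preliminaries}\label{sec:prelim}

We write \(|x|\) and \(x\cdot y\) for the Euclidean norm and inner product. Logarithms are natural.

\subsection{The fixed-weight free-support class}

The inputs are \(\mu_n=\sum_{j=1}^{m_n}w_{n,j}\delta_{x_{n,j}}\) on \(\R^d\). Candidates are \(\barmu_Z=\sum_{i=1}^mv_i\delta_{z_i}\), where \(v\) is a fixed positive probability vector. The space of supports \(Z=(z_1,\ldots,z_m)\) carries the weighted inner product and norm
\[
    \ip ZY=\sum_iv_i\,z_i\cdot y_i,\qquad \norm Z^2=\ip ZZ.
\]
Put \(r_n(Z)=(W_2^2(\barmu_Z,\mu_n)+\eps^2)^{1/2}\) and \(F(Z)=F(\barmu_Z)\). The functional \eqref{eq:F} is \(1\)-Lipschitz for \(W_2\), and each \(r_n\) is \(1\)-Lipschitz for \(\norm\cdot\).

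Let \(K_X\) be the convex hull of all input atoms, let \(D_X\) be its diameter, and let \(\Omega=K_X^m\). We assume \(D_X>0\) and define
\begin{equation}\label{eq:constants}
    D=\sqrt{D_X^2+\eps^2},\qquad
    \rho=\min_n\min_{Z\in\Omega}r_n(Z),\qquad
    \theta=1-\frac{\rho^2}{D^2}.
\end{equation}
Thus \(\eps\le\rho\le r_n\le D\) on \(\Omega\). Even for \(\eps=0\), we have \(\rho>0\) unless some input is itself a candidate. For uniform weights and distinct atoms, this exception occurs only when some \(m_n\) divides \(m\).

\subsection{Barycentric projections and frozen objectives}

Let \(\Pi(v,w_n)\) be the polytope of transport plans. A \emph{vertex plan} is a vertex of this polytope, such as the network simplex method returns. Its support is a forest in the bipartite graph of candidate and input atoms. If both marginals consist of multiples of \(1/Q\), so do its entries.

The barycentric projection \(B_n\in\Omega\) of \(\Gamma\in\Pi(v,w_n)\) has components \(B_{n,i}=v_i^{-1}\sum_j\Gamma_{ij}x_{n,j}\). For every \(Y\),
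\begin{equation}\label{eq:frozen}
    \sum_{i,j}\Gamma_{ij}|y_i-x_{n,j}|^2+\eps^2=\norm{Y-B_n}^2+c_n^2,
    \qquad
    c_n^2=\sum_jw_{n,j}|x_{n,j}|^2-\norm{B_n}^2+\eps^2 .
\end{equation}
Hence \(\Gamma\) is optimal at \(Y\) exactly when it maximizes \(\ip Y{B_n}\). Taking \(Y=B_n\) shows that \(c_n\ge\rho\). A choice of one plan for each input defines the frozen objective
\[
    F_B(Y)=\sum_n\pi_n\sqrt{\norm{Y-B_n}^2+c_n^2}.
\]
It satisfies \(F_B(Y)\ge F(Y)\), with equality when the plans are optimal at \(Y\).

\section{The direct Wasserstein--Weiszfeld solver}\label{sec:solver}

At \(Z^k\), the solver selects arbitrary optimal plans, with projections \(B_n^k\). With \(r_n^k=r_n(Z^k)\), it sets
\begin{equation}\label{eq:update}
    \sigma_k=\sum_n\frac{\pi_n}{r_n^k},\qquad
    \lambda_n^k=\frac{\pi_n}{\sigma_kr_n^k},\qquad
    Z^{k+1}=M^k:=\sum_n\lambda_n^kB_n^k .
\end{equation}
Since \(Z^1\in\Omega\) in any case, we take \(Z^0\in\Omega\). When \(\eps=0\), we consider runs in which no \(r_n^k\) vanishes. Write
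\[
    F_k=F(Z^k),\qquad R_k=\norm{Z^k-M^k}^2,\qquad
    G^k=\sigma_k(Z^k-M^k),\qquad g_k=\norm{G^k}.
\]
The vector \(G^k=\sum_n\pi_n(Z^k-B_n^k)/r_n^k\) is the gradient of \(F_{B^k}\) at \(Z^k\) for \(\ip\cdot\cdot\), and \(g_k\le1\). Wherever \(F\) is differentiable, \(G^k\) is its gradient. The Euclidean gradient then has blocks \(v_iG_i^k\) and squared norm at most \(g_k^2\max_iv_i\).

The descent theorem of \citet[Theorem~3]{you2026} states that
\begin{equation}\label{eq:descent}
    F_k-F_{k+1}\ge\frac{\sigma_k}{2}R_k=\frac{g_k^2}{2\sigma_k}.
\end{equation}
Appendix~\ref{app:models} includes the short argument, which also covers \(\eps=0\). Let \(\Delta=F_0-\lim_kF_k\), so that \(\Delta\le D_X\). Their Corollaries~5 and~6 rest on the estimates \(\sum_kR_k\le2D\Delta\) and \(g_k^2\le R_k/\eps^2\). These allow \(2D\Delta/(\eps^2\eta^2)\) iterations with \(g_k\ge\eta\). Inserting \(\sigma_k\le1/\eps\) directly in \eqref{eq:descent} gives \(2\Delta/(\eps\eta^2)\), which is still polynomial in \(1/\eps\).

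\section{Complexity and convergence analysis}\label{sec:theory}

Every result in this section concerns the unmodified update \eqref{eq:update}.

\subsection{Upper and lower models}

We need two estimates around the current iterate. The first is a form of the semiconcavity of \(W_2^2\) \citep{ambrosio2008}. It holds outside the candidate class, so it can be applied to an input measure. The second measures the curvature of the frozen objective.

\begin{lemma}[Two-sided models]\label{lem:models}
For every finitely supported probability measure \(\nu\), with \(W=W_2(\nu,\barmu_{Z^k})\),
\begin{equation}\label{eq:upper}
    F(\nu)\le F_k+g_kW+\frac{\sigma_k}2W^2.
\end{equation}
For every \(Y\in\Omega\),
\begin{equation}\label{eq:lower}
    F_{B^k}(Y)\ge F_k+\ip{G^k}{Y-Z^k}+\frac{\sigma_k}2(1-\theta)\norm{Y-Z^k}^2.
\end{equation}
\end{lemma}

\subsection{Sharp iteration complexity}

The main theorem bounds the number of iterations with a large gradient over the entire run. It does not involve the dimension, the support sizes, or the smallest weight.

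\begin{theorem}[Logarithmic dependence on smoothing]\label{thm:main}
Let \(\eps,\eta>0\), \(\Lambda=\log(1+\Delta/\eps)\) and \(\calK_\eta=\{k\ge0:g_k\ge\eta\}\). For every selection of optimal plans,
\begin{equation}\label{eq:main}
    |\calK_\eta|\le\Bigl(\frac4{\eta^2}+N\Bigr)\Lambda .
\end{equation}
In particular, \(\min_{k<K}g_k^2\le4\Lambda/(K-N\Lambda)\) for \(K>N\Lambda\). Moreover, for an absolute constant \(C\),
\begin{equation}\label{eq:refined}
    |\calK_\eta|\le2N+C\Bigl(\frac1{\eta^2}+\frac N{\log(2N)}\Bigr)\Lambda .
\end{equation}
\end{theorem}

Both terms multiplying \(\Lambda\) in \eqref{eq:refined} are necessary. In the following examples the optimal plans are unique at all iterations concerned. Thus \(G^k\) is a true gradient, and no tie rule can help.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let \(N\ge2\), \(0<\eta\le1/4\) and \(0<\eps\le(4N)^{-4}\). Each of the following occurs for some instance with \(N\) inputs, \(D_X\le1\) and \(Z^0\in\Omega\):
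\begin{enumerate}
\item[(i)] \(g_k\ge\eta\) for all \(k<\log(1/\eps)/(8\eta^2)\);
\item[(ii)] \(g_k\ge1/4\) for all \(k<(N-1)\log(1/\eps)/(2\log(4N))\);
\item[(iii)] \(R_k\ge1/(17K)\) for all \(k<K\), where \(K\ge1\) is prescribed.
\end{enumerate}
\end{theorem}

Let \(K^\star(N,\eta,\eps)\) be the largest possible value of \(\min\{k:g_k<\eta\}\) over all runs on instances with \(N\) inputs and \(D_X\le1\). In the range of Theorem~\ref{thm:lower}, we have \(\Lambda\le2\log(1/\eps)\) and \(N\le N\log(1/\eps)/\log N\). The two theorems therefore match.

\begin{corollary}[Exact worst-case order]\label{cor:sharp}
For \(N\ge2\), \(0<\eta\le1/4\) and \(0<\eps\le(4N)^{-4}\),
\[
    K^\star(N,\eta,\eps)=\Theta\Bigl(\Bigl(\frac1{\eta^2}+\frac N{\log N}\Bigr)\log\frac1\eps\Bigr),
\]
with absolute implied constants.
\end{corollary}

Part (iii) of Theorem~\ref{thm:lower} shows that the \(O(1/K)\) residual rate cannot be improved uniformly over all instances. On any single instance the behavior is much better, as we show next.

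\subsection{Convergence without non-degeneracy}

The next lemma compares an iteration with any support at which its plans remain optimal.

\begin{lemma}[Three-point inequality]\label{lem:contraction}
If the plans selected at \(Z^k\) are also optimal at \(Y\in\Omega\), then
\[
    F_{k+1}-F(Y)\le\frac{\sigma_k}2\bigl(\theta\norm{Z^k-Y}^2-\norm{Z^{k+1}-Y}^2\bigr).
\]
\end{lemma}

Applied at an accumulation point, it shows that the iterates are eventually trapped near that point.

\begin{theorem}[Convergence of the supports]\label{thm:convergence}
For every \(\eps\ge0\) and every selection of optimal plans, \(Z^k\) converges to some \(Z^\infty\in\Omega\). For all sufficiently large \(k\),
\[
    \norm{Z^{k+1}-Z^\infty}^2\le\Bigl(1-\frac{\rho^2}{D^2}\Bigr)\norm{Z^k-Z^\infty}^2 .
\]
If \(\rho>0\), and in particular if \(\eps>0\), then \(F_k-F(Z^\infty)\), \(R_k\) and \(g_k^2\) are all \(O(\theta^k)\) as \(k\to\infty\).
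\end{theorem}

This gives the linear rate of \citet[Corollary~7]{you2026} with none of its local hypotheses. The order of \(1-\theta\) is correct in general. For \(m=1\) and two equally weighted Dirac masses at \(\pm1/2\), we have \(\rho=\eps\), and the update has derivative \(1/(1+4\eps^2)\) at the limit.

For typical data the limit is more than a stationary point.

\begin{proposition}[Generic local minimality]\label{prop:generic}
Fix \(\eps>0\) and all weights. For Lebesgue-almost every choice of the input atoms, every run that uses vertex plans converges to a strict local minimizer of \(F\). Near this limit the optimal plans are unique and constant, and \(F\) is analytic with positive definite Hessian.
\end{proposition}

\subsection{A finite-time geometric rate}

Theorem~\ref{thm:convergence} does not say when the contraction begins. For data on a lattice, such as pixel coordinates, we can control the whole run. For \(L\ge2\), call an instance an \emph{\(L\)-lattice instance} if:
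\begin{enumerate}
\item[(a)] \(x_{n,j}\in\mathbb Z^d\), \(|x_{n,j}|\le L\), \(N\le L\), \(\pi_n\ge1/L\) and \(0\le\eps\le L\);
\item[(b)] for each \(n\), some positive integer \(Q_n\le L\) makes \(Q_nv\) and \(Q_nw_n\) integral;
\item[(c)] either \(\eps\ge1/L\), or no input is a candidate.
\end{enumerate}
For uniform weights one can take \(Q_n=mm_n\).

\begin{theorem}[Geometric best-residual rate]\label{thm:lattice}
There is an absolute constant \(C\) such that the following holds with \(T=L^{C\min\{N,md\}}\). On an \(L\)-lattice instance, every run that uses vertex plans satisfies
\begin{equation}\label{eq:lattice}
    \#\{k:R_k>D^2e^{-j}\}\le Tj\qquad(j=1,2,\ldots).
\end{equation}
Consequently, \(\min_{k<K}R_k\le D^2e^{1-K/T}\) for every \(K\ge1\).
\end{theorem}

For a fixed number of inputs, \(T\) is polynomial in \(L\). The iterates themselves do not lie on a lattice, because the weights \(\lambda_n^k\) are real numbers, and changes in several plans can almost cancel. The proof shows that a near cancellation implies an exact one for other positive weights. This in turn forces the old and new plans to be tied, so that Lemma~\ref{lem:contraction} applies.

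\section{Implementation}\label{sec:implementation}

The quantity \(g_k=\sigma_k\sqrt{R_k}\) is available at no extra cost. By Theorem~\ref{thm:main}, the stopping rule \(g_k<\eta\) is met after at most
\[
    N+N(4\eta^{-2}+N)\log(1+D_X/\eps)
\]
exact OT subproblems.

When both \(N\) and \(md\) are large, a safeguard makes the exponent in Theorem~\ref{thm:lattice} absolute. It needs no further OT solves. For \(k\ge1\), put \(E_n^k=\lambda_n^k(B_n^k-B_n^{k-1})\), and call \(n\) \emph{eligible} if \(4\ip{M^k}{E_n^k}\le\norm{E_n^k}^2\). Let \(E^k\) be a longest vector \(E_n^k\) with \(n\) eligible. Set \(E^k=0\) if there is none or if \(k=0\). The safeguarded update is
\[
    Z^{k+1}=M^k-E^k .
\]
It reuses the previous projection for at most one input, so it stays in \(\Omega\).

\begin{proposition}[Safeguarded update]\label{prop:guard}
The safeguarded update satisfies
\[
    F_k-F_{k+1}\ge\frac{\sigma_k}2\Bigl(R_k+\frac12\norm{E^k}^2\Bigr).
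\]
On \(L\)-lattice instances with vertex plans, it satisfies \eqref{eq:lattice} with \(T=L^C\) for an absolute constant \(C\).
\end{proposition}

\section{Discussion}\label{sec:discussion}

Smoothing is inexpensive for the direct solver. The objective bias is at most \(\eps\), while the worst-case number of iterations grows only like \(\log(1/\eps)\). Corollary~\ref{cor:sharp} shows that no better analysis of this algorithm can remove the logarithm.

Several limitations remain. The results concern stationarity and local minimality, and they do not certify a global median. The examples in Theorem~\ref{thm:lower}(i) and (iii) use a dimension and a support size that grow with the number of iterations, so better uniform bounds may hold in fixed dimension. When \(\rho=0\), we prove convergence without a rate. Finally, we do not know whether the exponent in Theorem~\ref{thm:lattice} must grow with \(\min\{N,md\}\) for the unmodified update.

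\appendix

\section{Proofs of theoretical results}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:models}}\label{app:models}
\begin{proof}
We use the tangent bound \(\sqrt s\le r+(s-r^2)/(2r)\). With \eqref{eq:frozen}, it gives, for the projections \(B_n\) of any feasible plans,
\begin{equation}\label{eq:majorize}
    F(Y)\le F_k+\frac{\sigma_k}2\Bigl(\norm Y^2-2\Bigl\langle Y,\sum_n\lambda_n^kB_n\Bigr\rangle-\norm{Z^k}^2+2\ip{Z^k}{M^k}\Bigr).
\end{equation}
For \(B_n=B_n^k\) this is the surrogate of \citet{you2026}, and \(Y=M^k\) yields \eqref{eq:descent}.

For \eqref{eq:upper}, let \(I\) be a random index with law \(v\). Couple \(\xi\sim\nu\) optimally with \(z_I^k\). Couple \(X_n\sim\mu_n\) with \(I\) through the selected plan, conditionally independently of \(\xi\) given \(I\). Then
\[
    W_2^2(\nu,\mu_n)+\eps^2\le\mathbb E|\xi-X_n|^2+\eps^2
    =(r_n^k)^2+2\,\mathbb E\bigl[(\xi-z_I^k)\cdot(z_I^k-B_{n,I}^k)\bigr]+W^2 .
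\]
The tangent bound gives \(F(\nu)\le F_k+\mathbb E[(\xi-z_I^k)\cdot G_I^k]+\sigma_kW^2/2\). The Cauchy--Schwarz inequality proves \eqref{eq:upper}.

For \eqref{eq:lower}, fix \(n\) and consider \(a=(Z^k-B_n^k,c_n)\) and \(b=(Y-B_n^k,c_n)\) in the orthogonal sum of the support space and \(\R\). We have \(\norm a=r_n^k\) and \(\norm a,\norm b\le D\). If \(c_n>0\) and \(\varphi\) is the angle between \(a\) and \(b\), then
\[
    \norm a^2\norm b^2\sin^2\varphi=\norm a^2\norm{b-a}^2-\ip a{b-a}^2\ge c_n^2\norm{Y-Z^k}^2 .
\]
Since \(1-\cos\varphi\ge\frac12\sin^2\varphi\), it follows that
\[
    \norm b-\norm a-\frac{\ip a{b-a}}{\norm a}
    =\norm b(1-\cos\varphi)
    \ge\frac{\rho^2}{D^2}\,\frac{\norm{Y-Z^k}^2}{2r_n^k}.
\]
If \(c_n=0\), then \(\rho=0\), and the inequality between the outer terms is convexity of the norm. Summing with weights \(\pi_n\) gives \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
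\begin{proof}
Let \(f_n=F(\mu_n)\), and define
\[
    h_n(t)=\sqrt{(t-f_n)^2+\eps^2},\qquad
    \phi_n(t)=\arsinh\frac{t-f_n}\eps ,
\]
so that \(\phi_n'=1/h_n\). Since \(F\) is \(1\)-Lipschitz, \(|F_k-f_n|\le W_2(\barmu_{Z^k},\mu_n)\). Hence \(h_n(F_k)\le r_n^k\), and \(h_n(F_k-s)\le r_n^k+s\) for \(s\ge0\). For \(k\in\calK_\eta\), inequality \eqref{eq:descent} gives
\[
    \phi_n(F_k)-\phi_n(F_{k+1})
    \ge\int_0^{\eta^2/(2\sigma_k)}\frac{ds}{r_n^k+s}
    =\log\Bigl(1+\frac{\eta^2\lambda_n^k}{2\pi_n}\Bigr).
\]
For all other \(k\) the left side is nonnegative. On an interval of length \(\Delta\), the function \(\phi_n\) varies by at most \(2\arsinh(\Delta/(2\eps))\le2\Lambda\). Therefore
\begin{equation}\label{eq:budget}
    \sum_{k\in\calK_\eta}\log\Bigl(1+\frac{\eta^2\lambda_n^k}{2\pi_n}\Bigr)\le2\Lambda
    \qquad\text{for every }n.
\end{equation}
For \(y>0\) and \(\lambda\in[0,1]\), we have \(\log(1+\lambda y)\ge\lambda\log(1+y)\ge\lambda/(y^{-1}+1/2)\). Thus
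\[
    \sum_{k\in\calK_\eta}\lambda_n^k\le\Bigl(\frac{4\pi_n}{\eta^2}+1\Bigr)\Lambda .
\]
Summing over \(n\) and using \(\sum_n\lambda_n^k=1\) proves \eqref{eq:main}. The stated rate follows by taking \(\eta=\min_{k<K}g_k\) when this number is positive.

To prove \eqref{eq:refined}, assume first that \(\eta\le N^{-1/4}/3\). Fix \(n\). Call \(k\in\calK_\eta\) \emph{close} if \(\sigma_kr_n^k\le\eta^2/4\), and \emph{far} otherwise. For a far index, \(y=\eta^2\lambda_n^k/(2\pi_n)\) is less than \(2\), so \(\log(1+y)\ge y/2\). By \eqref{eq:budget},
\begin{equation}\label{eq:far}
    \sum_{k\text{ far}}\lambda_n^k\le\frac{8\pi_n\Lambda}{\eta^2}.
\end{equation}

To count the close indices, consider the nondecreasing sequence \(u_k=f_n-F_k\). Let \(k\) be close and write \(r=r_n^k\). Applying \eqref{eq:upper} to \(\nu=\mu_n\) gives
\[
    u_k\le g_kr+\tfrac12\sigma_kr^2\le\tfrac98g_kr .
\]
On the other hand, \(u_k\ge-r\), so \eqref{eq:descent} gives
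\[
    u_{k+1}\ge-r+\frac{g_k^2}{2\sigma_k}\ge r\Bigl(\frac{2g_k^2}{\eta^2}-1\Bigr)\ge\frac{g_kr}\eta .
\]
It follows that \(u_{k+1}\ge\eps\) and \(u_{k+1}\ge2N^{1/4}u_k\). If \(k_1<\cdots<k_s\) are close and \(s\ge2\), then \(u_{k_2}\ge\eps\), and
\[
    \eps(2N^{1/4})^{s-2}\le u_{k_s}\le u_{k_s+1}-u_{k_s}\le\Delta .
\]
There are therefore at most \(2+4\Lambda/\log(16N)\) close indices, and each has \(\lambda_n^k\le1\). Adding \eqref{eq:far} and summing over \(n\), we obtain
\[
    |\calK_\eta|\le\frac{8\Lambda}{\eta^2}+2N+\frac{4N\Lambda}{\log(16N)} .
\]
For larger \(\eta\), apply this bound at the threshold \(N^{-1/4}/3\). Its first term becomes \(72\sqrt N\Lambda\), and \(\sqrt N=O(N/\log(2N))\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Parts (i) and (iii).} Two inputs suffice, since replacing an input by copies that share its weight does not change the iteration. We build \(K\) pairs of atoms that wait near the origin. The decreasing weight \(\lambda_2^k\) releases one pair per iteration.

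Fix \(K\ge1\) and \(a_0,\ldots,a_{K-1}\in[2\eps,1/4]\). For \(0\le k<K\), put
\[
    V_k=\frac1K\sum_{l\ge k}a_l^2,\qquad
    U_k=\frac1K\Bigl(\sum_{l<k}(a_l-\eps)^2+(K-k)\eps^2\Bigr),\qquad
    \gamma_k=\sqrt{\frac{V_k+\eps^2}{U_k+\eps^2}} .
\]
The sequence \(V_k\) strictly decreases and \(U_k\) does not decrease, so \(\gamma_k\) strictly decreases. Choose \(\gamma_{-2}>\gamma_{-1}>\gamma_0\) and set \(b_l=(\gamma_{l-2}+\gamma_{l-1})/2\).

Let \(e_l,e_l'\), \(0\le l<K\), be an orthonormal basis of \(\R^{2K}\). For a small \(\alpha>0\), define
\[
    p_l=(a_l+2\alpha\eps b_l)e_l+2\alpha^{1/3}e_l' .
\]
Let \(\mu_1\) be uniform on the \(4K\) points \(\pm p_l,\pm a_le_l\), and let \(\mu_2\) be uniform on the \(2K\) points \(\pm\eps e_l\). Take \(\pi=(1-\alpha,\alpha)\). For small \(\alpha\) we have \(D_X\le1\). The candidate has \(2K\) equally weighted atoms \(\pm z_l\), with \(z_l\) in the span of \(e_l\) and \(e_l'\).

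Suppose that, for every \(l\), \(z_l\cdot p_l>0\) and \(z_l\cdot e_l\) has sign \(s_l\in\{\pm1\}\). Each input point then has a positive inner product with exactly one candidate atom. Assigning it to that atom respects the marginals, so these assignments are the unique optimal plans. The atom \(z_l\) receives \(p_l\) and \(s_la_le_l\) from \(\mu_1\), and \(s_l\eps e_l\) from \(\mu_2\). It moves to \(\zeta_l(s_l,\tau)\), where
\[
    \zeta_l(s,\tau)=\frac1{1+\tau}\Bigl(\frac{p_l+sa_le_l}2+\tau s\eps e_l\Bigr),
    \qquad
    \tau=\frac{\lambda_2}{\lambda_1}=\frac\alpha{1-\alpha}\,\frac{r_1}{r_2}.
\]
The atom \(-z_l\) moves to the opposite point. The vector \(\zeta_l(1,\tau)\) has positive inner products with \(p_l\) and \(e_l\). Also,
\[
    (1+\tau)\zeta_l(-1,\tau)=\eps(\alpha b_l-\tau)e_l+\alpha^{1/3}e_l' .
\]
If \(\tau=O(\alpha)\), the inner product of this vector with \(p_l\) is \(2\alpha^{2/3}+O(\alpha)>0\). Its inner product with \(e_l\) has the sign of \(b_l-\tau/\alpha\).

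Start from \(z_l^0=\zeta_l(-1,\tau_0)\), with \(\tau_0=\alpha\gamma_{-1}\). This support lies in \(\Omega\). We claim that, for each \(k<K\) and all small \(\alpha\),
\[
    z_l^k=\zeta_l(1,\tau_k)\quad(l<k),\qquad
    z_l^k=\zeta_l(-1,\tau_k)\quad(l\ge k),
\]
where \(\tau_k/\alpha\to\gamma_{k-1}\) as \(\alpha\to0\). Assume this for \(k\). Since \(b_k>\gamma_{k-1}>b_l\) for \(l>k\), the signs at \(Z^k\) are \(s_l=1\) for \(l\le k\) and \(s_l=-1\) for \(l>k\). Thus \(Z^{k+1}\) has the claimed form. As \(\alpha\to0\), the atom \(z_l^k\) tends to \(a_le_l\) for \(l<k\) and to \(0\) otherwise. Hence \((r_1^k)^2\to V_k+\eps^2\) and \((r_2^k)^2\to U_k+\eps^2\), so \(\tau_{k+1}/\alpha\to\gamma_k\). This proves the claim. It also gives, for \(k<K\),
\begin{equation}\label{eq:limits}
    R_k\to\frac{a_k^2}K,\qquad g_k^2\to\frac{a_k^2/K}{V_k+\eps^2}.
\end{equation}

Taking \(a_l=1/4\) and \(\alpha\) small proves (iii). For (i), take
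\[
    K=\Bigl\lceil\frac{\log(1/\eps)}{8\eta^2}\Bigr\rceil,\qquad a_k^2=\frac{(1-4\eta^2)^k}{16}.
\]
For \(k<K\), we have \(a_k^2\ge e^{-8\eta^2k}/16\ge\eps/16\ge4\eps^2\), as required. Summing a geometric series gives \(V_k\le a_k^2/(4\eta^2K)\). Since \(4\eta^2K\le\log(1/\eps)\) and \(\eps\le8^{-4}\), we also have
\[
    \frac{a_k^2}{4\eta^2K}\ge\frac\eps{16\log(1/\eps)}\ge\eps^2 .
\]
The second limit in \eqref{eq:limits} is therefore at least \(2\eta^2\), which proves (i).

\emph{Part (ii).} We place light inputs so that the iteration lands on each of them in turn. Take \(m=d=1\). For \(s\in[0,1/(2N)]^{N-1}\), put \(y_n=\sum_{l<n}s_l\). Let \(\mu_n=\delta_{y_n}\) with \(\pi_n=1/(4(N-1))\) for \(n<N\), and let \(\mu_N=\delta_1\) with \(\pi_N=3/4\). The update map \(\Psi_s(z)\) is continuous in \((s,z)\). For \(z\le1/2\),
\[
    F'(z)\le\frac14-\frac3{4\sqrt2}<-\frac14,
\]
so \(\Psi_s(z)>z\). For every \(z\) and \(n<N\), the step length is at most \(1/\sigma\le r_n(z)/\pi_n\). Hence \(r_n(\Psi_s(z))\le4Nr_n(z)\).

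Let \(p=\lfloor\log(1/\eps)/\log(4N)\rfloor-1\). The assumption on \(\eps\) gives \(p\ge\log(1/\eps)/(2\log(4N))\). Since \(r_n(y_n)=\eps\), the first \(p\) iterates from \(y_n\) stay within \(\eps(4N)^p\le1/(4N)\) of \(y_n\). In particular they stay below \(1/2\), and so they increase. Thus
\[
    s\longmapsto\bigl(\Psi_s^{\,p}(y_n)-y_n\bigr)_{n<N}
\]
maps the cube \([0,1/(2N)]^{N-1}\) continuously into itself. By Brouwer's theorem it has a fixed point. For that instance, the run from \(y_1=0\) is at \(y_{n+1}\) after \(np\) steps, for each \(n<N\). It therefore stays in \([0,1/2]\) for \((N-1)p\) steps, and \(g_k>1/4\) there.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contraction}}
\begin{proof}
By hypothesis \(F(Y)=F_{B^k}(Y)\). Combining \eqref{eq:descent} and \eqref{eq:lower},
\[
    F_{k+1}-F(Y)\le-\frac{\sigma_k}2\bigl(\norm{Z^k-M^k}^2+2\ip{Z^k-M^k}{Y-Z^k}+(1-\theta)\norm{Y-Z^k}^2\bigr).
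\]
The expression in parentheses equals \(\norm{Y-M^k}^2-\theta\norm{Y-Z^k}^2\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convergence}}
\begin{proof}
Let \(Z^\infty\) be an accumulation point in the compact set \(\Omega\). By descent and continuity, \(F(Z^\infty)\le F_k\) for all \(k\). There are finitely many vertex plans, and those that are not optimal at \(Z^\infty\) remain non-optimal in some ball centered at \(Z^\infty\). Every optimal plan is a convex combination of optimal vertices. Hence every plan that is optimal somewhere in this ball is optimal at \(Z^\infty\).

When \(Z^k\) lies in the ball, Lemma~\ref{lem:contraction} gives \(\norm{Z^{k+1}-Z^\infty}^2\le\theta\norm{Z^k-Z^\infty}^2\). Since \(\theta\le1\), the iterates never leave the ball after entering it. Their distance to \(Z^\infty\) is then nonincreasing and tends to zero along a subsequence, so \(Z^k\to Z^\infty\).

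If \(\rho>0\), then \(\theta<1\) and \(\sigma_k\le1/\rho\). The objective rate follows from Lemma~\ref{lem:contraction}. The other rates follow from \(R_k\le4\norm{Z^k-Z^\infty}^2\), valid for large \(k\), and \(g_k^2\le R_k/\rho^2\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}
\begin{proof}
Let \(\Gamma\ne\Gamma'\) be vertices of \(\Pi(v,w_n)\), and let \(H=\Gamma'-\Gamma\). We first show that the quadratic form
\[
    q(x)=\sum_av_a^{-1}(\Gamma x)_a(Hx)_a,\qquad x\in\R^{m_n},
\]
is not identically zero. Suppose that it is.

A matrix with zero marginals that is supported on a forest vanishes. So \(H\) has nonzero entries outside the support forest of \(\Gamma\), and all such entries are positive. Let \((i,j')\) be one, and let \(j\) be a neighbor of \(i\) in the forest. The coefficient of \(x_jx_{j'}\) in \(q\) is
\[
    \sum_av_a^{-1}(\Gamma_{aj}H_{aj'}+\Gamma_{aj'}H_{aj}).
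\]
If \(j\) and \(j'\) had no common neighbor, all terms would be nonnegative and the term \(a=i\) would be positive. They therefore have a common neighbor \(a\), and \(i,j,a,j'\) is a path in the forest. Paths in a forest are unique, so \(j\) is the only neighbor of \(i\), and \(\Gamma_{ij}=v_i\).

Associate with \((i,j')\) the matrix having entries \(+1\) at \((i,j'),(a,j)\) and \(-1\) at \((i,j),(a,j')\). The sum of these matrices with coefficients \(H_{ij'}>0\) equals \(H\), because the difference has zero marginals and is supported on the forest. The trace of \(q\) is \(\sum_{a,j}\Gamma_{aj}H_{aj}/v_a\). Each of the matrices contributes a positive multiple of \((\Gamma_{aj}-\Gamma_{aj'})/v_a-1<0\) to it. This contradicts \(q\equiv0\).

Now fix a vertex plan for every input, and regard the collection \(X\) of input atoms as a variable. The frozen objective is jointly analytic in \((Z,X)\). In \(Z\) it is coercive and has positive definite Hessian, since \(c_n\ge\eps>0\). By the implicit function theorem, its unique minimizer \(Z(X)\) is analytic on the whole space of \(X\). For any \(n\) and any other vertex of \(\Pi(v,w_n)\), with projection \(B_n'\), consider the analytic function
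\[
    X\longmapsto\ip{Z(X)}{B_n'-B_n}.
\]
If all atoms of the other inputs are at the origin, stationarity shows that \(Z(X)\) is a positive multiple of \(B_n\). If also \(x_{n,j}=(x_j,0,\ldots,0)\), the function is a positive multiple of \(q(x)\). It is thus not identically zero, and its zero set is Lebesgue-null. Exclude these finitely many null sets.

In any run, some tuple of vertex plans is selected infinitely often. It is optimal at \(Z^\infty\), and \(g_k\to0\) implies that \(Z^\infty\) is its minimizer \(Z(X)\). By the choice of \(X\), no other vertex is optimal there. Near \(Z^\infty\) these plans are therefore uniquely optimal, and \(F\) equals their frozen objective.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lattice}}
\begin{proof}
All constants in exponents are absolute. We have \(D\le3L\). If no input is a candidate, every vertex plan sends mass at least \(1/L\) from some atom to each of two distinct lattice points. Its cost is then at least \(1/(2L)\). In both cases of (c), it follows that \(\rho\ge1/L\). Consequently, \(\kappa:=D^2/\rho^2\le L^{O(1)}\). As functions on \(\Omega\), the weights \(\lambda_n\) are at least \(L^{-O(1)}\) and are \(L^{O(1)}\)-Lipschitz. Put \(s=\min\{N,md\}\).

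\emph{Step 1: nearby iterations have tied plans.} We claim that there is \(\delta=L^{-O(s)}\) with the following property. If \(\norm{Z^k-Z^l}\le\delta\) and \(\norm{Z^{k+1}-Z^{l+1}}\le\delta\), then the plans selected at \(Z^k\) are optimal at \(Z^l\).

Let \(H_n=B_n^l-B_n^k\). The vector
\[
    \sum_n\lambda_n^kH_n=Z^{l+1}-Z^{k+1}+\sum_n(\lambda_n^k-\lambda_n^l)B_n^l
\]
has norm at most \(L^{O(1)}\delta\). Let \(U\) be the \(md\times N\) matrix whose \(n\)th column is \((Q_nv_iH_{n,i})_i\). It has integer entries and operator norm at most \(L^4\). The vector \(y=(\lambda_n^k/Q_n)_n\) has entries at least \(L^{-O(1)}\) and satisfies \(|Uy|\le L^{O(1)}\delta\).

If \(U\ne0\), the product of the nonzero eigenvalues of \(U^\top U\) is a positive integer, being a coefficient of its characteristic polynomial up to sign. There are at most \(s\) of them, so each nonzero singular value of \(U\) is at least \(L^{-4s}\). Thus \(y\) is within \(L^{4s+O(1)}\delta\) of \(\ker U\), which is also true if \(U=0\). For a suitable \(\delta=L^{-O(s)}\), the kernel therefore contains a vector with positive entries. In other words, \(\sum_n\beta_nH_n=0\) for some \(\beta_n>0\).

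Optimality at \(Z^l\) gives \(\ip{Z^l}{H_n}\ge0\) for every \(n\). The sum of these numbers with weights \(\beta_n\) is zero, so each vanishes. This proves the claim.

\emph{Step 2: short steps contract.} Let \(h=\delta/(5\kappa)\), and suppose that \(\sqrt{R_k}\le h\) for \(a\le k\le b\). We show by induction on \(l\) that, for \(a\le k<l\le b\),
\begin{equation}\label{eq:run}
    \norm{Z^{k+1}-Z^l}\le\sqrt\theta\,\norm{Z^k-Z^l}
    \qquad\text{and}\qquad
    \norm{Z^k-Z^l}\le2\kappa h .
\end{equation}
We have \(\norm{Z^k-Z^{l-1}}\le2\kappa h\), by induction or because \(k=l-1\). Both distances in Step~1 are then at most \((2\kappa+3)h\le\delta\). Since \(F_l\le F_{k+1}\), Lemma~\ref{lem:contraction} with \(Y=Z^l\) gives the first inequality. It implies \(\norm{Z^k-Z^l}\le h/(1-\sqrt\theta)\le2\kappa h\), which is the second.

\emph{Step 3: counting.} Taking \(l=b\) in \eqref{eq:run} gives \(R_k\le4D^2\theta^{k-a}\) for \(a\le k<b\). Since \(\theta\le e^{-1/\kappa}\), a maximal block of short steps, finite or infinite, contains at most \(\kappa(j+2)+2\) indices with \(R_k>D^2e^{-j}\). By \eqref{eq:descent}, \(\sigma_k\ge1/D\) and \(F_0\le D\), at most \(2D^2/h^2=L^{O(s)}\) steps are longer than \(h\). The number of blocks is at most one more than this, which proves \eqref{eq:lattice}. For the last assertion, take \(j=\lceil K/T\rceil-1\), and use \(R_k\le D^2\) if \(j=0\).
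\end{proof}

\subsection{Proof of Proposition~\ref{prop:guard}}
\begin{proof}
Apply \eqref{eq:majorize} with \(Y=M^k-E^k\) and the projections whose weighted average is \(Y\). This gives
\[
    F_k-F_{k+1}\ge\frac{\sigma_k}2\bigl(R_k+\norm{E^k}^2-2\ip{M^k}{E^k}\bigr),
\]
and eligibility yields the descent inequality.

On a lattice instance, \(B_n^k\ne B_n^{k-1}\) implies \(\norm{B_n^k-B_n^{k-1}}\ge1/L\), by the integrality used in Step~1 above. Choose \(h=L^{-O(1)}\) so that every nonzero \(E_n^k\) has norm greater than \(8h\). Call \(k\) short if \(\sqrt{R_k}+\norm{E^k}\le h\). By descent, at most \(L^{O(1)}\) indices are not short.

Suppose that \(k-1\) and \(k\) are short and \(E_n^k\ne0\). Then \(\norm{M^k-Z^{k-1}}\le2h\). Optimality at \(Z^{k-1}\) gives \(\ip{Z^{k-1}}{E_n^k}\le0\), so
\[
    \ip{M^k}{E_n^k}\le2h\norm{E_n^k}\le\tfrac14\norm{E_n^k}^2 .
\]
Thus \(n\) is eligible and \(\norm{E^k}>8h\), a contradiction. The projections are therefore constant on each block of short indices. After the first index of the block, the update is \eqref{eq:update}, and the selected plans are optimal at every \(Z^l\) with \(l\) in the block. Lemma~\ref{lem:contraction} gives the first inequality in \eqref{eq:run} there. The count in Step~3 now yields \(T=L^{O(1)}\).
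\end{proof}

\begin{thebibliography}{99}

\bibitem[\'Alvarez-Esteban et~al.(2016)]{alvarez2016}
\'Alvarez-Esteban, P.C., del Barrio, E., Cuesta-Albertos, J.A., Matr\'an, C. (2016). A fixed-point approach to barycenters in Wasserstein space. \emph{J. Math. Anal. Appl.} 441, 744--762.

\bibitem[Ambrosio et~al.(2008)]{ambrosio2008}
Ambrosio, L., Gigli, N., Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd edn. Birkh\"auser.

\bibitem[Attouch et~al.(2013)]{attouch2013}
Attouch, H., Bolte, J., Svaiter, B.F. (2013). Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137, 91--129.

\bibitem[Beck and Sabach(2015)]{beck2015}
Beck, A., Sabach, S. (2015). Weiszfeld's method: old and new results. \emph{J. Optim. Theory Appl.} 164, 1--40.

\bibitem[Bonnet-Weill et~al.(2026)]{bonnet2026}
Bonnet-Weill, B., Tacchi-B\'enard, M., Zaupa, N. (2026). Quadratically regularized medians in metric and Wasserstein spaces. arXiv:2611.23545.

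\bibitem[Cuturi and Doucet(2014)]{cuturi2014}
Cuturi, M., Doucet, A. (2014). Fast computation of Wasserstein barycenters. \emph{Proc. 31st International Conference on Machine Learning}, 685--693.

\bibitem[Katz(1974)]{katz1974}
Katz, I.N. (1974). Local convergence in Fermat's problem. \emph{Math. Program.} 6, 89--104.

\bibitem[Kuhn(1973)]{kuhn1973}
Kuhn, H.W. (1973). A note on Fermat's problem. \emph{Math. Program.} 4, 98--107.

\bibitem[Li and Pong(2018)]{li2018}
Li, G., Pong, T.K. (2018). Calculus of the exponent of Kurdyka--\L{}ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.} 18, 1199--1232.

\bibitem[Pillutla et~al.(2022)]{pillutla2022}
Pillutla, K., Kakade, S.M., Harchaoui, Z. (2022). Robust aggregation for federated learning. \emph{IEEE Trans. Signal Process.} 70, 1142--1154.

\bibitem[Qiao et~al.(2026)]{qiao2026}
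Qiao, X., Hou, B., Mai, P., Li, W., Yan, W., Zhang, Y.-J.A. (2026). Decentralized free-support Wasserstein barycenter. arXiv:2612.35021.

\bibitem[Weiszfeld(1937)]{weiszfeld1937}
Weiszfeld, E. (1937). Sur le point pour lequel la somme des distances de \(n\) points donn\'es est minimum. \emph{T\^ohoku Math. J.} 43, 355--386.

\bibitem[You et~al.(2025)]{you2025}
You, K., Shung, D., Giuffr\`e, M. (2025). On the Wasserstein median of probability measures. \emph{J. Comput. Graph. Statist.} 34, 253--266.

\bibitem[You et~al.(2026)]{you2026}
You, K., Giuffr\`e, M., Shung, D. (2026). Fast computation of free-support Wasserstein medians. arXiv:2606.19148.

\end{thebibliography}

\end{document}
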